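# Quotient Subtyping in DHOL: A Corrected Calculus and a Translation to HOL That Is Sound and Complete for All Judgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rothgang and Rabe extend dependently typed higher-order logic (DHOL) with refinement subtypes and quotient supertypes and translate it to HOL. Their soundness theorem covers only validity, and it assumes that the conjecture is well-typed and that every type symbol is inhabited.

We remove these three restrictions after correcting the calculus and the translation. Corrections are needed because their axiom for quotiented codomains contradicts their other subtyping laws, and their completeness theorem fails. We restrict that axiom to exactly the domains at which it collapses no quotient, make the structural rules explicit, and add one typing rule for abstractions.

For this calculus we give a translation to ordinary HOL, without choice or description. Well-formedness, typing, subtyping, type equality and validity are each derivable if and only if their translations are provable, with no inhabitation assumption. In particular, subtyping between well-formed types reduces to a single HOL problem.

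## 1 Introduction and Related Work

**Motivation.** DHOL [2] lets types depend on terms while keeping the classical Booleans and extensional equality of HOL. Rothgang and Rabe [1] add refinement types $A|_p<:A$ and quotient types $A<:A/r$. They translate each type to a simple type with a partial equivalence relation (PER). Their main result has two parts.

- *Completeness:* derivable judgments have provable translations.
- *Soundness:* suppose the theory is well-formed, every type symbol has a provably non-empty instance, and $\Gamma\vdash F:\mathsf{bool}$. If HOL proves the translation of $F$, then $\Gamma\vdash F$.

They leave open whether inhabitation is needed and whether their subtype checker is complete. The typing hypothesis is also substantial. Quotient elimination leaves no trace in terms, so a well-typed term can have ill-typed parts, and it is not evident how to establish that hypothesis by a complete method.

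**Contribution.** We first show that the completeness theorem of [1] fails for two independent reasons. We then work with the corrected calculus of Sect. 2 and prove the following.

1. **Every judgment is derivable if and only if HOL proves its translation** (Thms. 10 and 11). The input only has to be simply typed after erasure, which is decidable.
2. Every type is a quotient of a type built without quotients (Thm. 5). Our restriction on the domain in the quotiented-codomain axiom is the weakest that collapses no quotient (Thm. 6).
3. Inhabitation cannot simply be dropped (Ex. 3). An additional translation step makes it unnecessary (Lem. 9).
4. Subtyping between well-formed types has a complete criterion in HOL (Cor. 12). It replaces the algorithm of [1], which relies on the faulty axiom.

The translation adds two things to that of [1]. A second PER tracks representatives of quotients, and a *shape* records where a function may be applied.

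**Related Work.** The closest work is [1] and its predecessor [2], which treats refinements. Later extensions add choice [3] and polymorphism with subtype definitions [4]. Neither has quotient supertypes.

Translating dependent types to HOL goes back to Jacobs and Melham [5]. PERs, quotients as supertypes, and the requirement that a typed term respect related environments come from Nuprl [6]. Our definedness conditions are modeled on the type-correctness conditions of PVS [7]. Stump [8] reduces subset types to a logic of partial functions.

Keeping representatives next to a coarser equality is the idea behind setoids [9]. That choosing representatives can conflict with extensionality is known from [10, 11]. Our soundness proof combines Henkin's construction [12] with two further known ideas: types as retracts [13] and objects of partial elements [14].

**Overview.** Sect. 2 defines the calculus, and Sect. 3 gives the counterexamples. Sect. 4 normalizes types. Sect. 5 defines the translation, Sect. 6 states the main theorems, and Sect. 7 applies them to subtyping. The longer proofs are in the appendices.

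## 2 Preliminaries: DHOL with Subtyping

The **grammar** is that of [1]:

$$\begin{aligned}
T&::=\circ\mid T,\,a:\Pi\vec x{:}\vec A.\,\mathsf{tp}\mid T,\,c:A\mid T,\,\triangleright F\\
\Gamma&::=\cdot\mid\Gamma,\,x:A\mid\Gamma,\,\triangleright F\\
A,B&::=\mathsf{bool}\mid a\,\vec t\mid\Pi x{:}A.B\mid A|_p\mid A/r\\
s,t,F,G&::=c\mid x\mid\lambda x{:}A.t\mid s\,t\mid s=_At\mid F\Rightarrow G
\end{aligned}$$

We call $\vec x{:}\vec A$ the *index context* of $a$. As usual, $\mathsf{true}$ is a closed reflexivity statement, $\forall x{:}A.F$ is $(\lambda x{:}A.F)=_{A\to\mathsf{bool}}(\lambda x{:}A.\mathsf{true})$, and $\mathsf{false}$ is $\forall x{:}\mathsf{bool}.x$. We put $\neg F:=F\Rightarrow\mathsf{false}$, $F\wedge G:=\neg(F\Rightarrow\neg G)$ and $\exists:=\neg\forall\neg$.

The *erasure* $\overline A$ drops indices, refinements and quotients and turns $\Pi$ into $\to$. We consider only expressions and judgments that are simply typed after erasure, including the terms inside types. All rules preserve this property.

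A **carrier** is a type generated by
$$C::=\mathsf{bool}\mid a\,\vec t\mid\Pi x{:}C.C\mid C|_p.$$
The terms inside a carrier and the index contexts may still mention quotients.

The **judgments** are $T\ \mathsf{Thy}$, $\Gamma\ \mathsf{Ctx}$, $\Gamma\vdash A\ \mathsf{tp}$, $\Gamma\vdash t:A$ and $\Gamma\vdash F$. Each presupposes the one before it, with $\Gamma\vdash F$ presupposing $\Gamma\vdash F:\mathsf{bool}$. Every rule has the presupposition of its conclusion as a tacit premise.

Subtyping $\Gamma\vdash A<:B$ abbreviates $\Gamma\vdash B\ \mathsf{tp}$ together with $\Gamma,x:A\vdash x:B$. Type equality $A\equiv B$ is mutual subtyping. A *substitution* $\theta$ for $\Delta$ satisfies $\Gamma\vdash x\theta:A\theta$ for all $x:A$ in $\Delta$, and $\Gamma\vdash F\theta$ for all $\triangleright F$ in $\Delta$.

In the **rules** we omit the ambient context.

*Formation.*

- The empty theory and context are well-formed. They can be extended by $c:A$ or $x:A$ if $A\ \mathsf{tp}$, and by $\triangleright F$ if $F:\mathsf{bool}$. A type symbol needs a well-formed index context.
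- $\mathsf{bool}$ is a type. So is $a\,\vec t$ if $\vec t$ is a substitution for the index context.
- $\Pi x{:}A.B$ is a type if $A\ \mathsf{tp}$ and $x:A\vdash B\ \mathsf{tp}$.
- $A|_p$ is a type if $A\ \mathsf{tp}$ and $p:A\to\mathsf{bool}$.
- $A/r$ is a type if $A\ \mathsf{tp}$, $r:A\to A\to\mathsf{bool}$, and $r$ is derivably an equivalence relation.

*Typing.*

- (var) Constants and variables have their declared types.
- (lam) If $x:A\vdash t:B$, then $\lambda x{:}A.t:\Pi x{:}A.B$.
- (lamQ) If $A\equiv A'/r$ and $x:A'\vdash t:B$, then $\lambda x{:}A.t:\Pi x{:}A'.B$.
- (app) If $f:\Pi x{:}A.B$ and $s:A$, then $f\,s:B[s/x]$.
- (ext) If $f$ has some type and $x:A\vdash f\,x:B$, then $f:\Pi x{:}A.B$.
- (eq) If $s:A$ and $t:A$, then $(s=_At):\mathsf{bool}$.
- (imp) If $F:\mathsf{bool}$ and $\triangleright F\vdash G:\mathsf{bool}$, then $(F\Rightarrow G):\mathsf{bool}$.
- (RI) If $t:A$ and $p\,t$, then $t:A|_p$.
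- (RE) If $t:A|_p$, then $t:A$.
- (QI) If $t:A$, then $t:A/r$.
- (QE) Let $s:A/r$, let $x$ not occur in $B$, and write $[x]$ for $x:A,\ \triangleright x=_{A/r}s$. If $[x]\vdash t:B$ and $[x],[x']\vdash t=_Bt[x'/x]$, then $t[s/x]:B$.
- (lift) If $C$ is a carrier and $t:\Pi x{:}C.(B/r)$, then $t:(\Pi x{:}C.B)/r^\Pi$. Here $r^\Pi:=\lambda f,g.\,\forall x{:}C.\,r\,(f\,x)\,(g\,x)$.

*Validity.*

- Axioms and assumptions are valid, and $\Rightarrow$ has its introduction and elimination rules.
- From $F=_{\mathsf{bool}}G$ and $G$ infer $F$. Equivalent formulas are equal. From $p\,\mathsf{true}$ and $p\,\mathsf{false}$ infer $x:\mathsf{bool}\vdash p\,x$.
- Equality is symmetric and transitive. Reflexivity, $\beta$ and $\eta$ hold for typed terms.
- From $A\equiv A'$ and $x:A\vdash t=_Bt'$ infer $\lambda x{:}A.t=_{\Pi x:A.B}\lambda x{:}A'.t'$.
- From $f=_{\Pi x:A.B}f'$ and $s=_As'$ infer $f\,s=_{B[s/x]}f'\,s'$.
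- From $t:A|_p$ infer $p\,t$. From $s=_At$ and $p\,s$ infer $s=_{A|_p}t$.
- (Q=) For $s,t:A$ and $A/r\ \mathsf{tp}$, infer $(s=_{A/r}t)=_{\mathsf{bool}}r\,s\,t$.

*Structure.*

- (sub) If $\Delta\vdash J$ and $\theta$ is a substitution for $\Delta$, then $J\theta$.
- (cong) Let $\theta,\theta'$ be substitutions for $\Delta$ with $x\theta=_{A\theta}x\theta'$ for all $x:A$ in $\Delta$. If $\Delta\vdash B\ \mathsf{tp}$, then $B\theta\equiv B\theta'$. If $\Delta\vdash t:B$, then $t\theta=_{B\theta}t\theta'$.

**Differences from [1].** Rule (lift) is their axiom $(**)$, restricted to carrier domains. Rules (sub), (cong), (ext), transitivity and propositional extensionality express reasoning that [1] treats as derived. For example, (ext) is the $\eta$-step in their variance proof. Their (QE) allows $x$ in $B$, and that form is admissible here (Cor. 14). Rule (lamQ) is new and matters only for typing (Rem. 15). We assume nothing about non-emptiness.

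We use the following consequences freely.

- The formation rules are invertible, by induction on derivations.
- Classical natural deduction and function extensionality are derivable as in HOL.
- If $A<:B$, then terms of type $A$ have type $B$ by (sub), and equal ones remain equal by (cong).
- Function types have the usual variance by (ext).
- (QE) has a *validity form*: if $[x]\vdash F$, then $F[s/x]$. To obtain it, take $B=\mathsf{bool}|_{\lambda b.b}$.

The **translation of [1]** erases type annotations and puts $\overline{s=_At}:=A^*\,\overline s\,\overline t$, where

$$\begin{aligned}
\mathsf{bool}^*\,u\,v&:=(u=v), &(A|_p)^*\,u\,v&:=A^*u\,v\wedge\overline p\,u\wedge\overline p\,v,\\
(a\,\vec t)^*\,u\,v&:=a^*\,\overline{\vec t}\,u\,v, &(A/r)^*\,u\,v&:=\overline r\,u\,v\wedge A^*u\,u\wedge A^*v\,v,
\end{aligned}$$
$$(\Pi x{:}A.B)^*\,f\,g:=\forall x,y.\ A^*x\,y\Rightarrow B^*(f\,x)(g\,y).$$

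A type symbol $a$ yields a base type $a$, a constant $a^*$ and the axiom $a^*\vec x\,u\,v\Rightarrow u=v$. A declaration $c:A$ yields $c:\overline A$ and the axiom $A^*c\,c$, and likewise for variables. Finally, $\triangleright F$ yields $\triangleright\overline F$.

A **structure** $M$ assigns a possibly empty set $M_\sigma$ to each simple type. Here $M_{\mathsf{bool}}=\{0,1\}$, and $M_{\sigma\to\tau}$ is a set of functions from $M_\sigma$ to $M_\tau$. Equality denotes identity, and every HOL term must have a value under every assignment to its free symbols. A sentence is *valid* if it is true in all structures.

By HOL we mean the extensional logic with non-empty types and without choice or description. By Henkin's theorem [12], it proves exactly the sentences that are true in all structures whose domains are non-empty.

## 3 Limits of the Existing Translation

Write $\top$ for a total relation, and let $U:=\mathsf{bool}/\top$.

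**Example 1 (Quotiented Codomains).** Axiom $(**)$ of [1] is (lift) for arbitrary domains. For $s:=\lambda y{:}U.y$ it gives $s:(U\to\mathsf{bool})/\top^\Pi$. Since $\mathsf{true}=_U\mathsf{false}$, every $f:U\to\mathsf{bool}$ satisfies $f\,\mathsf{true}=_{\mathsf{bool}}f\,\mathsf{false}$. The validity form of (QE) therefore yields
$$s\,\mathsf{true}=_{\mathsf{bool}}s\,\mathsf{false}.$$
The translation of this formula is refutable in HOL, so the completeness theorem of [1] fails in the empty theory.

Moreover, law (QDom) of [1] identifies the functions on $A/r$ with the functions on $A$ that respect $r$. It allows the same argument with $s:=\lambda y{:}\mathsf{bool}.y$. Then $\beta$ gives $\mathsf{true}=_{\mathsf{bool}}\mathsf{false}$, so $(**)$ and (QDom) are jointly inconsistent.

**Example 2 (Quotients as Indices).** Declare $a:U\to\mathsf{tp}$ and $c:a\,\mathsf{true}$. Then $c=_{a\,\mathsf{false}}c$ is derivable. Its translation fails in the model with $a^*x\,u\,v:=x\wedge u=v$. So completeness also fails without $(**)$.

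**Example 3 (Inhabitation).** Declare only $a:\mathsf{tp}$, and let
$$F:=\exists f{:}(\mathsf{bool}|_{\lambda b.\mathsf{false}}\to a).\ \mathsf{true}.$$
HOL proves $\overline F$ because $a$ is non-empty and the condition on $f$ is vacuous. But $\overline F$ is false when $M_a=\emptyset$, so Thm. 10 will show that $F$ is not derivable. This applies both to the PERs above and to those of Sect. 5.

**Example 4 (Ill-Typed Parts).** By (QE), we have $x:U\vdash(x=_{\mathsf{bool}}x):\mathsf{bool}$. However, $x:U\vdash x:\mathsf{bool}$ would imply $\mathsf{true}=_{\mathsf{bool}}\mathsf{false}$. So a complete type checker cannot simply recurse into subterms with the declared types.

## 4 Normalizing Types

Define the carrier $\lfloor A\rfloor$ of a type $A$ by

$$\lfloor\mathsf{bool}\rfloor:=\mathsf{bool},\qquad\lfloor a\,\vec t\rfloor:=a\,\vec t,\qquad\lfloor A|_p\rfloor:=\lfloor A\rfloor|_p,\qquad\lfloor A/r\rfloor:=\lfloor A\rfloor,$$
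$$\lfloor\Pi x{:}A.B\rfloor:=(\Pi x{:}\lfloor A\rfloor.\lfloor B\rfloor)\big|_{\lambda f.\,\forall x,y:\lfloor A\rfloor.\ x=_Ay\,\Rightarrow\,f\,x=_Bf\,y}.$$

This operation commutes with substitution.

**Theorem 5 (Normalizing Types).** Let $A$ be well-formed.

1. $\lfloor A\rfloor$ is well-formed and $\lfloor A\rfloor<:A$.
2. The following rule $(\mathrm{EL}_A)$ is derivable. Let $s:A$, let $B$ be a type in the ambient context, and write $[x]$ for $x:\lfloor A\rfloor,\ \triangleright x=_As$. If $[x]\vdash t:B$ and $[x],[x']\vdash t=_Bt[x'/x]$, then $t[s/x]:B$.
3. $A\equiv\lfloor A\rfloor/(\lambda x,y.\,x=_Ay)$.

*Proof.* Like (QE), rule (EL) has a validity form. We prove (1) and (2) together by induction on the type. For $\mathsf{bool}$ and $a\,\vec t$, use (sub).

*Case $A|_p$.* Claim (1) follows from the refinement rules. For (2), a variable $x:\lfloor A\rfloor$ with $x=_As$ satisfies $p$. So it has type $\lfloor A\rfloor|_p$ and equals $s$ at $A|_p$. Hence $(\mathrm{EL}_A)$ applies.

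*Case $A/r$.* Claim (1) follows from (QI). For (2), apply (QE) with $y:A$ and $y=_{A/r}s$. Since $x=_Ay$ implies $x=_{A/r}s$, rule $(\mathrm{EL}_A)$ gives $t[y/x]:B$. Two uses of its validity form give $t[y/x]=_Bt[y'/x]$.

*Case $P=\Pi x{:}A.B$.* The predicate in $\lfloor P\rfloor$ is well-typed because $x=_Ay$ gives $B\equiv B[y/x]$. Let $f:\lfloor P\rfloor$ and $z:A$. Then $(\mathrm{EL}_A)$ gives $f\,z:B[z/x]$, with the predicate supplying the equality premise. So (ext) proves (1).

For (2), let $s:P$. By (ext) and claim (3) for $B$, the term $s$ maps $\lfloor A\rfloor$ into a quotient of $\lfloor B\rfloor$. By (lift), it therefore has the type
$$Q:=(\Pi x{:}\lfloor A\rfloor.\lfloor B\rfloor)\big/(\lambda f,g.\,\forall x{:}\lfloor A\rfloor.\,f\,x=_Bg\,x).$$
By (QE) and extensionality, $Q<:\Pi x{:}\lfloor A\rfloor.B$. Thus any $f:\Pi x{:}\lfloor A\rfloor.\lfloor B\rfloor$ with $f=_Qs$ satisfies $f\,x=_Bs\,x$ for all $x:\lfloor A\rfloor$.

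Since $s$ respects $=_A$, so does $f$, which gives $f:\lfloor P\rfloor$. The validity form of $(\mathrm{EL}_A)$ and extensionality give $f=_Ps$. So the premises of $(\mathrm{EL}_P)$ imply those of (QE) for $s:Q$.

*Claim (3).* At each type, (2) with $t=x$ gives $<:$. The converse follows from (1) and (QE) with $t=x$. ∎

**Theorem 6 (Optimality of the Restriction).** Let $A$ be well-formed. If $A\equiv\lfloor A\rfloor$, then all instances of $(**)$ with domain $A$ are derivable. Conversely, adding these instances makes $A\equiv\lfloor A\rfloor$ derivable.

*Proof.* For the first claim, pass to the domain $\lfloor A\rfloor$ by (ext), apply (lift), and return by (QE).

For the second, let $s:=\lambda x{:}\lfloor A\rfloor.x$. Rules $(\mathrm{EL}_A)$ and (ext) give $s:A\to\lfloor A\rfloor/\top$, so $(**)$ gives $s:(A\to\lfloor A\rfloor)/\top^\Pi$. Assume $x,y:\lfloor A\rfloor$ and $x=_Ay$. Every $f:A\to\lfloor A\rfloor$ satisfies $f\,x=_{\lfloor A\rfloor}f\,y$. The validity form of (QE) and $\beta$ yield $x=_{\lfloor A\rfloor}y$. Now $(\mathrm{EL}_A)$ gives $A<:\lfloor A\rfloor$. ∎

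## 5 The Translation

**Two relations.** Each type receives a *coarse* relation $A^*$ and a *fine* relation $A^\circ$. For $\mathsf{bool}$, $a\,\vec t$ and refinements, both follow the clauses of Sect. 2. For quotients, $A^*$ keeps its clause and
$$(A/r)^\circ:=A^\circ.$$
For function types, put $L_\bullet(f,g):=\forall x,y.\ A^\bullet x\,y\Rightarrow B^\bullet(f\,x)(g\,y)$ for $\bullet\in\{*,\circ\}$, and define

$$\begin{aligned}
(\Pi x{:}A.B)^*f\,g&:=L_*(f,g)\wedge L_\circ(f,f)\wedge L_\circ(g,g),\\
(\Pi x{:}A.B)^\circ f\,g&:=L_\circ(f,g)\wedge L_*(f,f)\wedge L_*(g,g).
\end{aligned}$$

By induction, $C^*$ and $C^\circ$ coincide for carriers $C$. We write $u\in A$ for $A^*u\,u$.

Terms are translated as before. So are theories, except for one more axiom per type symbol, which repairs Ex. 2:
$$\vec x\approx_a\vec y\Rightarrow a^*\vec x=a^*\vec y,\qquad\text{where}\quad\vec x\approx_a\vec y:=\bigwedge_iA_i^*\,x_i\,y_i.$$

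**Shapes.** Shapes and their order $\preceq$ are defined by recursion on simple types.

- There is one shape at $\mathsf{bool}$.
- A shape at $a$ is a set of index tuples. The order is equality.
- A shape $\varphi$ at $\sigma\to\tau$ is a partial map on $M_\sigma$. It returns a shape $\varphi_1(u)$ at $\sigma$ and a shape $\varphi_2(u)$ at $\tau$. We put $\varphi\preceq\psi$ if, wherever $\psi$ is defined, so is $\varphi$, with $\psi_1(u)\preceq\varphi_1(u)$ and $\varphi_2(u)\preceq\psi_2(u)$.

By induction, $\preceq$ is a partial order. The shape of a type is given by
$$(a\,\vec t)^\sharp:=\{\vec y:\overline{\vec t}\approx_a\vec y\},\qquad(A|_p)^\sharp:=(A/r)^\sharp:=A^\sharp,$$
$$(\Pi x{:}A.B)^\sharp:=\big(x\in A\mapsto(A^\sharp,B^\sharp)\big).$$

An *assignment* $\rho$ gives each variable $x$ a value and a shape $x^\sharp$. The *meaning* of $A$ at $\rho$ is the triple $(A^*,A^\circ,A^\sharp)$, which depends only on the values. Under a binder $x:A$, the assignment $\rho[u]$ gives $x$ the value $u$ and the shape $A^\sharp$.

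Terms also have shapes. A constant has the shape of its declared type, and
$$(\lambda x{:}A.t)^\sharp_\rho:=\big(u\in A\mapsto(A^\sharp,t^\sharp_{\rho[u]})\big),\qquad(f\,s)^\sharp:=f^\sharp_2(\overline s).$$
If $f^\sharp$ is undefined at $\overline s$, we take the empty shape. Equations and implications have the shape at $\mathsf{bool}$.

**Definedness.** We define $t{\downarrow}$, $\mathsf{Tm}$ and $\mathsf{Ty}$ by simultaneous recursion. The last two depend on a pair $\rho,\rho'$, and everything without a subscript is evaluated at $\rho$.

$$\begin{aligned}
\mathsf{Tm}(t,A)&:=t{\downarrow}\ \wedge\ t^\sharp\preceq A^\sharp\ \wedge\ A^*\,\overline t_\rho\,\overline t_{\rho'}\\
\mathsf{Ty}(\mathsf{bool})&:=\mathsf{true}\\
\mathsf{Ty}(a\,\vec t)&:=\textstyle\bigwedge_i\mathsf{Tm}(t_i,A_i[\vec t/\vec x])\\
\mathsf{Ty}(\Pi x{:}A.B)&:=\mathsf{Ty}(A)\wedge\forall u,u'.\ A^*u\,u'\Rightarrow\mathsf{Ty}(B)_{\rho[u],\rho'[u']}\\
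\mathsf{Ty}(A|_p)&:=\mathsf{Ty}(A)\wedge\mathsf{Tm}(p,A\to\mathsf{bool})\\
\mathsf{Ty}(A/r)&:=\mathsf{Ty}(A)\wedge\mathsf{Tm}(r,A\to A\to\mathsf{bool})\wedge(\overline r\text{ is an equivalence on }\{u:u\in A\})
\end{aligned}$$

Constants and variables are always defined. In the remaining clauses, $\mathsf{Tm}$ and $\mathsf{Ty}$ are taken at the pair $\rho,\rho$.

$$\begin{aligned}
(\lambda x{:}A.t){\downarrow}&:=\mathsf{Ty}(A)\wedge\forall u\in A.\ t{\downarrow}_{\rho[u]}\\
(f\,s){\downarrow}&:=f{\downarrow}\wedge s{\downarrow}\wedge(f^\sharp\text{ is defined at }\overline s)\wedge s^\sharp\preceq f_1^\sharp(\overline s)\\
(s=_At){\downarrow}&:=\mathsf{Ty}(A)\wedge\mathsf{Tm}(s,A)\wedge\mathsf{Tm}(t,A)\\
(F\Rightarrow G){\downarrow}&:=F{\downarrow}\wedge(\overline F\Rightarrow G{\downarrow})
\end{aligned}$$

Thus subterms are checked for fixed representatives, and only the whole term must be independent of them. This accounts for Ex. 4.

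**Contexts.** Write $\rho\sim\rho'$ for $\Gamma$ if the following hold, with all types and formulas evaluated at $\rho$:

- every assumption of $\Gamma$ is true;
- for each $x:A$ in $\Gamma$, the two values of $x$ are $A^*$-related and its two shapes are $\preceq A^\sharp$.

The relation $\sim^\circ$ uses $A^\circ$ instead. We say that $\rho$ *satisfies* $\Gamma$ if $\rho\sim\rho$. Assignments are *tight* if the shapes equal $A^\sharp$.

A shape is coded by finitely many relations. At a function type, these are its domain and the codes of its two components, each with one more argument. Under tight assignments the clauses above define all these relations by HOL terms. So all the conditions are HOL formulas in the values of $\rho$ and $\rho'$.

**Constants.** Representatives of constants must be allowed to vary as well. Let $\Gamma_T$ consist of $y_c:A,\ \triangleright y_c=_Ac$ for each constant $c:A$ of $T$. Let $E^\dagger$ be $E$ with each $c$ replaced by $y_c$.

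**Lemma 7 (Constants).** For well-formed $T$ and $\Gamma$, we have $\Gamma\vdash J$ iff $\Gamma_T,\Gamma^\dagger\vdash J^\dagger$.

**Definition 8 (Translation of Judgments).** The *obligation* of a judgment is the following statement, taken under the hypotheses $\overline T$ and with all HOL constants universally quantified.

- For $\Gamma\vdash F$: the formula $\overline F$ is true at every tight $\rho$ that satisfies $\Gamma$.
- For $\Gamma\vdash t:A$: $\mathsf{Tm}(t^\dagger,A^\dagger)$ holds at all tight $\rho\sim\rho'$ for $\Gamma_T,\Gamma^\dagger$.
- For $\Gamma\vdash A\ \mathsf{tp}$: $\mathsf{Ty}(A^\dagger)$ holds at all such pairs.

The *translation* of one of these judgments consists of its obligation and the translation of its presupposition. The translation of $T\ \mathsf{Thy}$ or $\Gamma\ \mathsf{Ctx}$ is the union of the translations of the premises of its formation rule. In all cases it is a finite set of HOL sentences.

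**Empty types.** Let $\Phi$ be a HOL sentence without constants. Let $S$ consist of the types of its subterms and their components. For $I\subseteq S$, let $\hat I$ be the set of types of terms whose free variables have types in $I$. Call $I$ *closed* if $\hat I\cap S=I$. This is decidable, because $\hat I$ is the set of consequences of $I\cup\{\mathsf{bool}\}$ in intuitionistic implicational logic [15].

Define relations $E_\sigma$ as follows. If $\sigma\notin\hat I$, then $E_\sigma$ is empty. Otherwise $E_\sigma$ is equality at base types, and
$$E_{\sigma\to\tau}\,f\,g:=\forall x,y.\ E_\sigma\,x\,y\Rightarrow E_\tau(f\,x)(g\,y).$$
Let $\Phi_I$ be $\Phi$ with each $=_\sigma$ replaced by $E_\sigma$, including those in the definitions of quantifiers. Let $\Phi^+$ be the conjunction of the $\Phi_I$ over all closed $I$.

**Lemma 9 (Empty Types).** $\Phi$ is valid iff HOL proves $\Phi^+$.

Lemmas 7 and 9 are proved in Appendix A.

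## 6 Soundness and Completeness

**Theorem 10 (Completeness).** If a judgment is derivable in the calculus of Sect. 2, then every $\Phi$ in its translation is valid, and HOL proves $\Phi^+$.

*Proof.* Appendix B proves stronger invariants by induction on derivations (Prop. 18). The theorem follows from them by Lems. 7 and 9. ∎

In particular, the calculus is consistent.

**Theorem 11 (Soundness).** Consider any judgment that is simply typed after erasure. If HOL proves $\Phi^+$ for every $\Phi$ in its translation, then the judgment is derivable in the calculus of Sect. 2.

*Proof.* For an underivable well-typed formula, we build a countermodel whose domains are DHOL contexts. Carriers are retracts of these domains, and Thm. 5 extends the representation to all types. For typing, we replace variables by representatives, infer a carrier for the term, and return by (EL). Appendix C gives the full proof. ∎

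Suppose $T$ is well-formed and satisfies the inhabitation hypothesis of [1]. By Thm. 10, all models of $\overline T$ then have non-empty domains. In that case the obligations over $T$ can be given to a HOL prover without applying $(\cdot)^+$.

## 7 Application to Subtype Checking

**Corollary 12 (Subtyping).** Let $A$ and $B$ be well-formed in $\Gamma$, with the same erasure. Then $\Gamma\vdash A<:B$ iff HOL proves $\Phi^+$, where $\Phi$ is the universal closure of
$$\overline T\wedge\overline\Gamma\wedge A^*u\,v\ \Rightarrow\ B^*u\,v\wedge A^\sharp\preceq B^\sharp.$$

*Proof.* For necessity, apply Prop. 18 to $\rho[u]\sim\rho[v]$. For sufficiency, apply Prop. 25(b) in $\Gamma,x:A$ with $t=x$ and $X=\{x\}$. Both directions use Lem. 9. ∎

**Example 13 (Shapes Are Needed).** Let
$$A:=\mathsf{bool}|_{\lambda b.b}\to\mathsf{bool},\qquad B:=(\mathsf{bool}\to\mathsf{bool})/(\lambda f,g.\,f\,\mathsf{true}=_{\mathsf{bool}}g\,\mathsf{true}).$$
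Then $A^*=B^*$. But $A^\sharp$ is defined only at $\mathsf{true}$, whereas $B^\sharp$ is total. So $B<:A$ is derivable and $A<:B$ is not.

**Corollary 14 (Dependent Elimination).** Rule (QE) is admissible for $B$ depending on $x$, with conclusion $t[s/x]:B[s/x]$, whenever $B[s/x]$ is well-formed.

*Proof.* Apply Lem. 7 to the premises. The case (QE) of Prop. 18 allows $x$ to occur in $B$, so the obligation of the conclusion is valid. Now use Lem. 9 and Thm. 11. ∎

**Remark 15.** The only derivation that we construct with (lamQ) is in the abstraction case of Prop. 25(a). Without that rule, Cor. 12 still holds, and so do Thms. 10 and 11 for the validity of well-typed formulas.

## 8 Conclusion and Future Work

Once the quotiented-codomain axiom is restricted to carriers, DHOL with refinement and quotient subtyping has a translation to HOL that preserves and reflects every judgment. A complete HOL prover thus gives a complete semi-decision procedure for type checking, subtype checking and theorem proving.

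We have not treated the calculus without any form of (lift). The translation has not been implemented, and we claim no bound on its size. In particular, $\Phi^+$ can have exponentially many conjuncts.

## Appendix A: Constants and Empty Types

*Proof of Lemma 7.* From right to left, substitute $c$ for $y_c$.

From left to right, use induction on derivations over prefixes of $T$, with all conclusions taken over $T$. The replacement preserves every rule instance that does not consult the theory. For the others, apply (cong) to the identity on $\Gamma_T$ and the substitution $y_c\mapsto c$.

- For a constant $c:A$, the induction hypothesis makes $A^\dagger$ well-formed. Then $A^\dagger\equiv A$, so $y_c:A^\dagger$.
- For an axiom $F$, we obtain $F^\dagger=_{\mathsf{bool}}F$ in the same way.
- For $a\,\vec t$, we have $t_i^\dagger:A_i^\dagger[\vec t^{\,\dagger}/\vec x]$. By induction on $i$, this type equals $A_i[\vec t^{\,\dagger}/\vec x]$, as the formation rule requires. ∎

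*Proof of Lemma 9.* By Henkin's theorem, it suffices to consider the truth of $\Phi^+$ in structures $N$ with non-empty domains. Write $t_I$ for the result of the replacement in a term $t$.

Fix $N$ and a closed $I$. Each $E_\sigma$ is a PER. If the free variables of $t$ have related values, then their types lie in $\hat I$, and hence so does the type of $t$. The usual induction on $t$ now shows that the values of $t_I$ are related. So the classes of the $E_\sigma$ form a structure in which $t$ denotes the class of $t_I$. If $\Phi$ is valid, then $\Phi_I$ is therefore true in $N$.

Conversely, let $M$ be any structure. The set $I:=\{\sigma\in S:M_\sigma\neq\emptyset\}$ is closed. Let $\sigma'$ be $\sigma$ with every empty base type replaced by $\mathsf{bool}$. Then $N_\sigma:=M_{\sigma'}$ is a structure with non-empty domains.

For $\sigma\in I$ we construct $i_\sigma\in M_{\sigma\to\sigma'}$ and $j_\sigma\in M_{\sigma'\to\sigma}$ with three properties:

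- $j_\sigma\circ i_\sigma$ is the identity;
- $i_\sigma$ takes values in the domain of $E_\sigma$;
- on that domain, $E_\sigma$ is the kernel of $j_\sigma$.

At base types, take identities. If $\sigma\to\tau\in I$ and $\sigma\notin I$, then $M_{\sigma\to\tau}$ is a singleton and $E_{\sigma\to\tau}$ is total, so take constant maps. If $\sigma\in I$, then $\tau\in I$, and we take
$$i(f):=i_\tau\circ f\circ j_\sigma,\qquad j(u):=j_\tau\circ u\circ i_\sigma.$$
For $u$ and $v$ in the domains of their PERs, $i(j\,v)$ is related to $v$. Hence $j(u)(j\,v)=j(u\,v)$, and the three properties follow.

By induction on the subterms $t$ of $\Phi$, we get $j((t_I)_\rho)=t_{j\circ\rho}$ whenever $\rho$ takes values in the domains of the PERs. So if $\Phi_I$ is true in $N$, then $\Phi$ is true in $M$. ∎

## Appendix B: Completeness Proof

We work in an arbitrary model of $\overline T$. For a substitution $\theta$, let $\theta\rho$ give $x$ the value and shape of $x\theta$ at $\rho$.

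**Lemma 16 (Substitution).** The value, shape and meaning of an expression $E\theta$ at $\rho$ are those of $E$ at $\theta\rho$. If all $x\theta$ are defined at $\rho$, the corresponding statement holds for $\downarrow$, $\mathsf{Tm}$ and $\mathsf{Ty}$.

*Proof.* By structural induction, since all clauses are compositional. ∎

**Lemma 17 (Types).** Suppose each $\approx_a$ is a PER and $\mathsf{Ty}(A)$ holds at $\rho,\rho'$. Then $A$ has the same meaning at $\rho$ and $\rho'$, and $A^\circ\subseteq A^*$ are PERs with the same domain.

*Proof.* By induction on $A$. The case $\mathsf{bool}$ is trivial.

For $a\,\vec t$, the two index tuples are $\approx_a$-related. So they give the same shape, and the two axioms for $a^*$ give the rest.

For $A|_p$ and $A/r$, the condition $\mathsf{Tm}$ shows that $\overline p$ and $\overline r$ agree at $\rho$ and $\rho'$ on the domain of $A^*$, and that they respect $A^*$. As $\overline r$ is reflexive on that domain, $A^*\subseteq(A/r)^*$. The claims follow.

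For $\Pi x{:}A.B$, the meaning of $B$ is the same at $\rho[u]$ and $\rho'[u']$ whenever $A^*u\,u'$. So it is the same for $\rho$ and $\rho'$ and is constant on each $A^*$-class. Thus $L_*$ and $L_\circ$ are PERs, and both relations of the function type have the domain $\{f:L_*(f,f)\wedge L_\circ(f,f)\}$. If $L_\circ(f,g)$, $L_*(g,g)$ and $A^*u\,v$ hold, then $B^\circ(f\,u)(g\,u)$ and $B^*(g\,u)(g\,v)$. This gives the inclusion. ∎

For such $A$, the translation of $\forall x{:}A.F$ is true iff $\overline F$ is true for all $x\in A$. The connectives have their usual meaning.

**Proposition 18 (Invariants).** Derivable judgments have the following properties.

1. $T\ \mathsf{Thy}$: each $\approx_a$ is a PER.
2. $\Gamma\ \mathsf{Ctx}$: ${\sim^\circ}\subseteq{\sim}$ are PERs with the same domain.
3. $\Gamma\vdash A\ \mathsf{tp}$: $\mathsf{Ty}(A)$ holds at all $\rho\sim\rho'$.
4. $\Gamma\vdash t:A$: $\mathsf{Tm}(t,A)$ holds at all $\rho\sim\rho'$, and $A^\circ\,\overline t_\rho\,\overline t_{\rho'}$ holds at all $\rho\sim^\circ\rho'$.
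5. $\Gamma\vdash F$: $\overline F$ is true at every $\rho$ that satisfies $\Gamma$.

*Proof.* By induction on derivations. By the presuppositions and Lem. 17, the types involved denote PERs and have the same meaning at related assignments.

*Formation.* The preceding observation proves (2) for a new variable. For a new assumption, (4) shows that its truth is invariant under $\sim$. Claim (1) is (2) for the index context. Each clause of $\mathsf{Ty}$ follows directly from the invariants of the premises of its rule.

*(sub), (cong).* For (sub), the premises give $\theta\rho\sim\theta\rho'$, and likewise for $\sim^\circ$. Apply Lem. 16. For (cong), the tight assignments with the values of $\theta\rho$ and $\theta'\rho$ are related. So $B\theta$ and $B\theta'$ have the same meaning, and $t\theta$ and $t\theta'$ have related values.

*(var), (RI), (RE), (QI).* These follow from the definitions. For (RI) we use that $\overline p$ respects $A^*$, and for (QI) that $A^*\subseteq(A/r)^*$.

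*(app).* We have $\overline s\in A$ and $f^\sharp\preceq(\Pi x{:}A.B)^\sharp$. So $f^\sharp$ is defined at $\overline s$, and
$$s^\sharp\preceq A^\sharp\preceq f_1^\sharp(\overline s),\qquad f_2^\sharp(\overline s)\preceq B[s/x]^\sharp.$$
The conditions on values follow from $L_*$ and $L_\circ$.

*(lam), (ext), (lamQ).* Apply the premise at $\rho[u]$ for each $u\in A$. This gives the shape condition and, for (lam), definedness. For (ext), definedness comes from the first premise.

Apply the premise at $\rho[u]\sim\rho'[u']$ to obtain $L_*$ for the two function values. Its fine part gives $L_\circ$ when $\rho\sim^\circ\rho'$. The diagonal conjuncts are the instances for the pairs $\rho,\rho$ and $\rho',\rho'$.

For (lamQ), the two subtyping premises show that $A$ and $A'$ have the same domain. If it is non-empty, they have the same shape by antisymmetry. So the argument for (lam) applies.

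*(eq), (imp).* Definedness follows from the premises. An equation has the same truth value at $\rho$ and $\rho'$ because $A^*$ is a PER. An antecedent has the same truth value at both, and if it is true, the second premise applies.

*(QE).* Here we allow $x$ to occur in $B$. Let $u:=\overline s_\rho$ and $u':=\overline s_{\rho'}$. Both lie in $A$, and they are $(A/r)^*$-related. In the extensions below we use the shape $s^\sharp_\rho$, which is $\preceq A^\sharp$.

We have $\rho[u]\sim\rho'[u]$ for the context of the typing premise. This gives definedness, the shape condition, and $B^*\,\overline t_{\rho[u]}\,\overline t_{\rho'[u]}$. It also shows that $B$ has the same meaning at these two assignments. The equality premise at $\rho'[u][u']$ gives $B^*\,\overline t_{\rho'[u]}\,\overline t_{\rho'[u']}$. Transitivity and Lem. 16 yield $\mathsf{Tm}$ for the conclusion.

If $\rho\sim^\circ\rho'$, then $A^\circ u\,u'$ because $(A/r)^\circ=A^\circ$. So $\rho[u]\sim^\circ\rho'[u']$, and the typing premise gives the fine condition.

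*(lift).* We have $C^*=C^\circ$ and $(B/r)^\circ=B^\circ\subseteq B^*\subseteq(B/r)^*$. So $L_\circ$ is the same for $\Pi x{:}C.B$ and $\Pi x{:}C.(B/r)$, and it implies $L_*$ for both. Hence the types in the premise and the conclusion have the same domain and the same fine relation. They also have the same shape. Finally, $L_*(f,g)$ for the codomain $B/r$ implies $\overline{r^\Pi}f\,g$.

*Validity rules.* The logical rules preserve truth. For any equation $s=_At$ in a rule, its presupposition and (4) show that $A^*$ is a PER and that $\overline s,\overline t\in A$.

This settles symmetry and transitivity. It also settles reflexivity, $\beta$ and $\eta$, where the two values coincide. Congruence for application follows from $L_*$. For abstractions, the premise relates the two functions pointwise, and $L_*(g,g)$ for the second function then gives $L_*(f,g)$. The rules for refinements and quotients follow from the clauses for $A^*$. ∎

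## Appendix C: Soundness Proof

Say that a condition *holds in* $\Gamma$ if it is true in all models of $\overline T$ at all tight assignments that satisfy $\Gamma$. Sections C.1–C.3 prove the following.

**Proposition 19 (Validity).** If $\Gamma\vdash F:\mathsf{bool}$ and $\overline F$ holds in $\Gamma$, then $\Gamma\vdash F$.

### C.1 A structure made of contexts

Suppose $F$ is not derivable. Then $\Gamma_0:=\Gamma,\triangleright\neg F$ is consistent. Enumerate all pairs $(x{:}A,G)$, each infinitely often. At step $n$, extend $\Gamma_n$ by $x:A,\ \triangleright\neg G$, with $x$ renamed to a fresh variable, provided the result is well-formed and consistent. In C.1–C.3, *closed* means over some $\Gamma_n$, and *true* means derivable in some $\Gamma_n$. Exactly one of a closed well-typed formula and its negation is true.

A *space* is a finite well-formed extension $Z$ of some $\Gamma_n$ by new variables and assumptions. Its *points* are the closed substitutions for $Z$, identified when they are componentwise equal. A map between spaces is *definable* if a substitution gives it. A predicate is definable if a formula gives it. Both respect equality of points by (cong). A definable *partial* map is one defined on a subspace $Z,\triangleright G$. Equality on a space is definable by a conjunction.

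> **(H)** A formula over $Z$ that is true at all points is derivable in $Z$.

This follows by induction on the length of $Z$. Close the formula over all entries but the first. If that entry is a variable and the resulting formula is not derivable, the construction has added a witness against it. If it is an assumption, it is either true or refutable. By (H), we may check side conditions in the definitions of maps on points.

**Function spaces.** Let $Z,X$ and $Y$ be spaces. Replace each assumption $G$ of $X$ by a variable of type $\mathsf{bool}|_{\lambda b.\,b\wedge G}$. This type has an element exactly if $G$ holds, and that element is $\mathsf{true}$. So we may assume $X=\vec x{:}\vec A$.

Define $Y^X$, an extension of $Z$, by replacing the entries of $Y$ from left to right:
$$y_j:B_j\ \leadsto\ f_j:\Pi\vec x{:}\vec A.\,B_j[f_i\,\vec x/y_i]_i,\qquad\triangleright G\ \leadsto\ \triangleright\forall\vec x{:}\vec A.\,G[f_i\,\vec x/y_i]_i.$$
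Application gives a definable evaluation map. Every definable map from $X$ to $Y$, with any parameters, can be curried by abstracting its components. The results have the required types by $\beta$ and (cong). Two points of $Y^X$ over the same point of $Z$ are equal if they have the same values. This follows from (H) and extensionality, applied to the $f_j$ in order.

**The structure.** For a type symbol $a$, let $Y_a:=(\vec x{:}\vec A,\ y:a\,\vec x)$. Define
$$D_{\mathsf{bool}}:=(b:\mathsf{bool}),\qquad D_a:=(b:\mathsf{bool}),\,Y_a^{(\triangleright b)},\qquad D_{\sigma\to\tau}:=D_\tau^{D_\sigma}.$$
The points of $D_a$ with $b$ true correspond to the points of $Y_a$, and we write them $\langle\vec s,y\rangle$. There is at most one further point.

Let $M_\sigma$ be the set of points of $D_\sigma$, where points of function spaces are regarded as functions. By induction, every HOL term denotes a definable map of its free variables. So $M$ is a structure, and $M_{\sigma\to\tau}$ contains every definable map $D_\sigma\to D_\tau$.

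**Lemma 20 (Extension).** Every definable partial map from a space to $D_\sigma$ extends to a definable total map.

*Proof.* Let $G$ define its domain, and use induction on $\sigma$. At $\mathsf{bool}$, extend $t$ to $G\wedge t$.

At $a$, let $G'$ say that $G$ holds and the value has the form $\langle\vec s,y\rangle$. On $G'$ we have a definable map to $Y_a$. Curry it and pair it with $b:=G'$. Where $G$ holds and $G'$ fails, both maps return the unique point with $b$ false.

At function types, uncurry, extend, and curry. ∎

### C.2 Decoding

**Lemma 21 (Carriers Are Retracts).** Let $C$ be a well-formed carrier over a space $Z$. There are a partial map $\kappa_C$ from $D_{\overline C}$ to $C$ and a total map $e_C$ from $C$ to $D_{\overline C}$, both definable with parameters in $Z$, such that $\kappa_C(e_C\,y)=y$. They satisfy:

- $\kappa_{\mathsf{bool}}(u)=u$;
- $\kappa_{a\,\vec s}(u)=y$ iff $u=\langle\vec s,y\rangle$;
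- $\kappa_{C|_p}(u)=y$ iff $\kappa_C(u)=y$ and $p\,y$;
- $\kappa_{\Pi x:C.C'}(u)=f$ iff $\kappa_{C'}(u\,v)=f(\kappa_Cv)$ for all $v$ in the domain of $\kappa_C$, where $C'$ is taken at $x=\kappa_Cv$.

In the last case, $\kappa(u)$ is defined iff $\kappa_Cv=\kappa_Cv'$ always implies that $\kappa_{C'}(u\,v)$ and $\kappa_{C'}(u\,v')$ are defined and equal.

*Proof.* By induction on $C$. The first three clauses are definitions. The corresponding maps $e$ are the identity, $y\mapsto\langle\vec s,y\rangle$, and a restriction.

For function types, the stated condition on $u$ is definable and clearly necessary. Where it holds, put
$$\kappa(u):=\lambda x{:}C.\ \kappa_{C'}(u\,(e_C\,x)).$$
This is well-typed by (H). It satisfies the clause because $e_C(\kappa_Cv)$ and $v$ have the same image under $\kappa_C$. It is the only solution because $\kappa_C$ is onto.

To define $e(f)$, extend the partial map $v\mapsto e_{C'}(f(\kappa_Cv))$ by Lem. 20 and curry it. The clause then gives $\kappa(e\,f)=f$. ∎

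For any well-formed type $A$, let $\pi_A(u)$ be $\kappa_{\lfloor A\rfloor}(u)$, regarded as a point of $A$. The clauses show that $\kappa$ and $\pi$ commute with substitution. The map $\pi_A$ is onto: for closed $s:A$, the validity form of (EL) gives $\exists x{:}\lfloor A\rfloor.\,x=_As$, and (H) gives a witness.

By definition, $\pi_{A|_p}$ is $\pi_A$ restricted to those $u$ with $p(\pi_Au)$. Similarly, $\pi_{A/r}(u)$ is $\pi_A(u)$ regarded in $A/r$. Let $K_A^*$ and $K_A^\circ$ be the kernels of the partial maps $\pi_A$ and $\kappa_{\lfloor A\rfloor}$.

**Lemma 22 (Functions).** The kernels $K^*$ and $K^\circ$ satisfy the two clauses of Sect. 5 for $P=\Pi x{:}A.B$. Moreover, $\pi_P(u)(\pi_Av)=\pi_B(u\,v)$ whenever the left side is defined.

*Proof.* Form $L_*$ and $L_\circ$ from the kernels. By Lem. 21, $f:=\kappa_{\Pi x:\lfloor A\rfloor.\lfloor B\rfloor}(u)$ is defined iff $L_\circ(u,u)$. In that case $f(\kappa\,v)=\kappa(u\,v)$. Since $\kappa_{\lfloor A\rfloor}$ is onto, $f$ satisfies the predicate in $\lfloor P\rfloor$ iff $L_*(u,u)$. This identifies the domain and gives the equation.

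By (H) and extensionality, the decodings of $u$ and $u'$ are equal at $\lfloor P\rfloor$ iff $L_\circ(u,u')$. Since $\pi_A$ is onto, they are equal at $P$ iff $L_*(u,u')$. ∎

### C.3 The countermodel

Regard a well-formed context $\Delta$ as a space, with its variables renamed apart. A tight assignment $\rho$ *matches* a point $z$ of $\Delta$ if $\pi_A(\rho\,x)=xz$ for all $x:A$ in $\Delta$, with $\pi_A$ taken at $z$.

Interpret each constant $c:A$ by some $u$ with $\pi_A(u)=c$. Let $a^*\,\vec u\,v\,w$ hold iff $\vec u$ matches a point $\vec s$ of the index context and $v=w=\langle\vec s,y\rangle$ for some $y$. This predicate is definable, so it belongs to $M$.

**Lemma 23 (Matching).** Let $T_0$ be a prefix of $T$ such that $M$ satisfies $\overline{T_0}$. For judgments derivable over $T_0$ and for $\rho$ matching $z$:

1. If $\Delta\ \mathsf{Ctx}$, then $\rho$ satisfies $\Delta$.
2. If $\Delta\vdash A\ \mathsf{tp}$, then $A^*$ and $A^\circ$ at $\rho$ are $K_A^*$ and $K_A^\circ$ at $z$.
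3. If $\Delta\vdash t:A$, then $\pi_A(\overline t_\rho)=tz$.

*Proof.* By induction on derivations. Validity premises need no hypothesis, since a derivable formula is true at every point. Claim (1) follows from (2) for declarations and from (3) for assumptions. For (sub), the premises show that the values of $\theta\rho$ match $\theta z$, and both sides commute with substitution.

For (2), the case $\mathsf{bool}$ is trivial. For $a\,\vec t$, the premises show that the values of $\vec t$ match $\vec t z$, so the definition of $a^*$ applies. For function types, use Lem. 22. For refinements and quotients, (3) and Lem. 22 give $\overline p\,u=p(\pi\,u)$ and $\overline r\,u\,v=r(\pi\,u)(\pi\,v)$ on the domain of $\pi_A$. The claim follows, using (Q=) for quotients.

For (3), Prop. 18 gives $\overline t_\rho\in A$. So $\pi_A(\overline t_\rho)$ is defined, by (2) for the presupposition. It remains to identify it.

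- *(var), (RI), (RE), (QI):* by matching, the interpretation of constants, and the definition of $\pi$.
- *(app):* by Lem. 22.
- *(lam), (lamQ), (ext):* Let $f$ be the subject. Every point of its domain type has the form $\pi\,v$, and $\rho[v]$ matches $(z,\pi\,v)$. Lem. 22 and the premise give $\pi(\overline f)(\pi\,v)=\pi(\overline f\,v)=(fz)(\pi\,v)$, using $\beta$ for abstractions. Conclude by (H) and extensionality.
- *(eq):* By (2), $A^*\,\overline s\,\overline t$ holds iff $\pi\,\overline s=\pi\,\overline t$. By the premises, this means that $sz$ and $tz$ are equal.
- *(imp):* If the antecedent is false at $z$, both sides are true. Otherwise the second premise applies.
- *(cong):* The points $\theta z$ and $\theta'z$ are equal, so $B\theta$ and $B\theta'$ have the same decoding.
- *(QE):* Let $s_0:=\pi_A(\overline s_\rho)$. By the first premise, $s_0$ equals $sz$ in $A/r$. So $\rho[\overline s_\rho]$ matches the point $(z,s_0)$ of $\Delta,[x]$. By the typing premise, $\overline{t[s/x]}$ decodes to the instance of $t$ at $(z,s_0)$. The validity form of (QE), applied to $x'$ in the equality premise, gives $[x]\vdash t=_Bt[s/x]$. So that instance equals $t[s/x]z$.
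- *(lift):* Let $g:=\pi_{\Pi x:C.B}(\overline t_\rho)$. By Lem. 22 and the premise, $g$ and $tz$ agree pointwise in $B/r$. So they are equal at $\Pi x{:}C.(B/r)$, and hence at its supertype $(\Pi x{:}C.B)/r^\Pi$. ∎

*Proof of Proposition 19.* By induction on prefixes, $M$ satisfies $\overline T$.

- The axiom $A^*c\,c$ follows from Lem. 23(2).
- A translated axiom follows from Lem. 23(3).
- The first axiom for $a^*$ holds by definition.
- If $\vec u\approx_a\vec u'$, then Lem. 23(2), applied to the index types in order, shows that both tuples match the same point. This gives the congruence axiom.

The variables of $\Gamma$ form a point $z$ of the space $\Gamma$, and $Fz$ is false. Since the maps $\pi$ are onto, some $\rho$ matches $z$. By Lem. 23, $\rho$ satisfies $\Gamma$ and makes $\overline F$ false. So $\overline F$ does not hold in $\Gamma$. ∎

### C.4 Typing and well-formedness

By Thm. 5(3) and Prop. 18, the types $A$ and $\lfloor A\rfloor$ have the same domain at every satisfying assignment. If that domain is non-empty, they also have the same shape.

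**Lemma 24 (Checking).** Let $\Gamma\vdash t:C$ for a carrier $C$, and let $\Gamma\vdash A\ \mathsf{tp}$. If $\overline t\in A$ and $C^\sharp\preceq A^\sharp$ hold in $\Gamma$, then $\Gamma\vdash t:A$.

*Proof.* By (RE), we may strip the outer refinements from $C$. Use induction on $\overline A$, with an inner induction on $A$. The case $\mathsf{bool}$ is immediate.

For $A'/r$, use the hypothesis for $A'$ and (QI). For $A'|_p$, the hypothesis gives $t:A'$. So $p\,t$ is well-typed, Prop. 19 derives it, and (RI) applies.

For $A=a\,\vec t$, we have $C=a\,\vec s$. Equality of shapes makes the two index tuples $\approx_a$-related. By induction on $i$, the equation between $s_i$ and $t_i$ is well-typed by (cong) and derivable by Prop. 19. Hence $C\equiv A$.

For $A=\Pi x{:}A_1.A_2$, we have $C=\Pi x{:}C_1.C_2$. In the context $\Gamma,x:\lfloor A_1\rfloor$, the assumptions give
$$x\in C_1,\qquad\lfloor A_1\rfloor^\sharp\preceq C_1^\sharp,\qquad\overline t\,x\in A_2,\qquad C_2^\sharp\preceq A_2^\sharp.$$
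The outer hypothesis gives $x:C_1$. So $t\,x:C_2$, and the outer hypothesis gives $t\,x:A_2$.

Now let $z:A_1$, and let $x,x':\lfloor A_1\rfloor$ both equal $z$ at $A_1$. The equation $t\,x=_{A_2[z/x]}t\,x'$ is well-typed, and its translation holds because $\overline t\in A$. Prop. 19 derives it. So (EL) gives $t\,z:A_2[z/x]$, and (ext) concludes. ∎

For a set $X$ of variables of $\Gamma$, an *$X$-pair* is a tight pair $\rho\sim\rho'$, in any model of $\overline T$, whose values agree outside $X$.

**Proposition 25 (Typing).** Let $\Gamma$ be well-formed. In each claim, assume that the subject ($t$ in (a) and (b), $A$ in (c)) contains no constants, and that its free variables outside $X$ are declared with carriers.

- (a) If $X=\emptyset$ and $t{\downarrow}$ holds in $\Gamma$, then $\Gamma\vdash t:C$ for a carrier $C$ such that $t^\sharp=C^\sharp$ holds in $\Gamma$.
- (b) If $\Gamma\vdash A\ \mathsf{tp}$ and $\mathsf{Tm}(t,A)$ holds at all $X$-pairs, then $\Gamma\vdash t:A$.
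- (c) If $\mathsf{Ty}(A)$ holds at all $X$-pairs, then $\Gamma\vdash A\ \mathsf{tp}$.

*Proof.* By simultaneous induction on the size of the subject, including annotations. At each size we prove (a) before (b).

*(a)* For a variable, take its declared type.

For $\lambda x{:}A.t$, claim (c) makes $A$ well-formed. Then $t{\downarrow}$ holds in $\Gamma,x:\lfloor A\rfloor$, so (a) gives $t:C$ there. By Thm. 5(3) and (lamQ), the abstraction has type $\Pi x{:}\lfloor A\rfloor.C$. This carrier has the required shape.

For $f\,s$, claim (a) and (RE) give $f:\Pi x{:}C_1.C_2$, a carrier with the shape of $f$. Definedness then says that $\mathsf{Tm}(s,C_1)$ holds. So (b) gives $s:C_1$, and we take $C_2[s/x]$.

For $s=_At$, apply (c), then (b) twice, then (eq). For $F\Rightarrow G$, claim (a) and (RE) give $F:\mathsf{bool}$, and then $G:\mathsf{bool}$ in $\Gamma,\triangleright F$. Apply (imp).

*(b)* If $X=\emptyset$, combine (a) with Lem. 24. Otherwise let $X$ consist of $x_1:A_1,\dots,x_n:A_n$. Write $[\vec y]$ for the list of entries $y_i:\lfloor A_i\rfloor,\ \triangleright y_i=_{A_i}x_i$, and put $t_1:=t[\vec y/\vec x]$.

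Let $\rho$ be tight and satisfy $\Gamma,[\vec y]$. Restrict it to $\Gamma$ and give each $x_i$ the value of $y_i$. The result $\rho_1$ forms an $X$-pair with the restriction of $\rho$. So $\rho_1,\rho_1$ is an $X$-pair, and $A$ has the same meaning at $\rho$ and $\rho_1$. The shapes of $x_i$ and $y_i$ agree.

By Lem. 16, $\mathsf{Tm}(t_1,A)$ therefore holds at $\rho,\rho$. All free variables of $t_1$ are declared with carriers, so the case $X=\emptyset$ gives
$$\Gamma,[\vec y]\vdash t_1:A.$$
A second list $[\vec y\,']$ gives an assignment $\rho_2$ in the same way, and $\rho_1,\rho_2$ is an $X$-pair. So Prop. 19 gives
$$\Gamma,[\vec y],[\vec y\,']\vdash t_1=_At_1[\vec y\,'/\vec y].$$

Now eliminate $y_n$ by $(\mathrm{EL}_{A_n})$. Its equality premise is the instance of the second judgment with $y_i'=y_i$ for $i<n$. Two uses of the validity form eliminate $y_n$ and $y_n'$ from the second judgment. This reproduces both judgments for $t_1[x_n/y_n]$ with $n-1$ variables. After $n$ steps we have $\Gamma\vdash t:A$.

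*(c)* The case $\mathsf{bool}$ is trivial. For $a\,\vec t$, apply (b) to the arguments in order. Each expected type is well-formed by (sub) and the earlier arguments.

For $\Pi x{:}A.B$, apply (c) to $A$, and then to $B$ in $\Gamma,x:A$ with $X\cup\{x\}$. For $A|_p$ and $A/r$, apply (c) to $A$ and (b) to $p$ or $r$. The statement that $r$ is an equivalence relation is then well-typed, and Prop. 19 derives it. ∎

*Proof of Theorem 11.* By Lem. 9, all obligations in the translation are valid. We follow the recursion of Def. 8, so we may assume that the presupposition of the judgment is derivable.

Theories and contexts are derived by their formation rules. Validity follows from Prop. 19. For typing and type formation, Lem. 7 makes the presupposition derivable over $\Gamma_T,\Gamma^\dagger$. Apply Prop. 25 in that context, with $X$ the set of all its variables, and return to $\Gamma$ by Lem. 7. Subtyping and type equality abbreviate judgments of these forms. ∎
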